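# A CONSTRUCTIVE FKG INEQUALITY, WITH APPLICATIONS TO NONLINEAR PACKING AND COVERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FKG inequality shows that increasing events of probabilities $q_1,\dots,q_n$ have a common point outside any given set of probability less than $\prod_i q_i$. Srinivasan made this argument algorithmic for linear packing and covering constraints. We show that randomized algorithms need only monotonicity.

Consider a positive FKG measure $\mu$ on $\{0,1\}^m$ whose successive conditional probabilities can be computed, such as a product measure. Using an expected $m\sum_i(1+1/q_i)$ membership queries at most, we output a common point of the events, and each point $y$ is output with probability at most $\mu(y)/\prod_i q_i$. For product measures, given an inverse-polynomial lower bound on the $q_i$, an expected $O(\epsilon^{-1}\log^2(2mn/\epsilon))$ parallel rounds of queries achieve the bound $O(1/\epsilon)\,\mu(y)/\prod_i q_i^{1+\epsilon}$. In the worst case, polynomially many queries cannot improve the first bound by any constant factor, even when the intersection is exponentially more likely than $\prod_i q_i$.

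**Key words.** correlation inequalities, covering, packing, parallel algorithms, pessimistic estimators, randomized rounding, resampling oracles

**AMS subject classifications.** 60C05, 60E15, 68W10, 68W20, 90C27

## 1. Introduction

Positive correlation is a standard way of proving that a rare object exists. Suppose that a random $X\in\{0,1\}^m$ with independent bits satisfies the $i$th of $n$ increasing constraints with probability $q_i$. It then satisfies all of them with probability at least $\prod_i q_i$ [6, 9]. So if $X$ is "too expensive" with probability less than $\prod_i q_i$, some feasible point is not too expensive. The product is usually exponentially small, and repeated sampling is then of no help.

Srinivasan [16] used this argument for packing and covering integer programs, and exploited their linear structure to find the promised point. We ask whether that structure is needed. *Can the point be found efficiently if all we can do is test whether a given point satisfies a given constraint?* Feasibility alone is trivial, since the all-ones vector is feasible. The task is to be feasible while avoiding the unlikely set. We show that this can be done with no loss in the bound, and without knowing which set is to be avoided.

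### 1.1. Previous work

We first fix the setting.

DEFINITION 1.1. *An* FKG measure *is a strictly positive probability measure $\mu$ on $\{0,1\}^m$ with $\mu(x)\mu(y)\le\mu(x\vee y)\mu(x\wedge y)$ for all $x,y$. A* monotone system *consists of such a $\mu$ and nonempty sets $F_1,\dots,F_n\subseteq\{0,1\}^m$ that are all increasing or all decreasing. We put*
$$q_i=\mu(F_i),\qquad L=\sum_{i=1}^n\ln(1/q_i).$$
*A* query *asks whether a given point lies in a given $F_i$.*

Our algorithms see the $F_i$ only through queries. We assume that they can evaluate the $\mu$-probability that a bit is 1 given the preceding bits, which is trivial for product measures. These evaluations, elementary operations on reals, and uniform draws from $[0,1]$ have unit cost.

The pessimistic estimator of [16], which builds on Raghavan's method [14], is made of conditional Chernoff–Hoeffding bounds. It therefore needs the constraints to be explicit linear inequalities. The later, parallelizable alteration method of [17] also concerns linear constraints.

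For the Lovász Local Lemma, the corresponding general questions were answered by Moser & Tardos [13] and by Haeupler, Saha & Srinivasan [8], who bound the output distribution. Harvey & Vondrák [10, § 2.1.1] note that monotone events under an FKG measure fit their framework of *resampling oracles*. They prove that the oracles exist, and leave open whether they can be implemented efficiently in general.

The closest black-box results that we know of are due to Etesami, Mahloujifar & Mahmoody [5] and Beigi, Etesami, Mahmoody & Najafi [3]. They move a random point of a product space into one arbitrary set $F$, in time polynomial in $m/\mu(F)$. For $F=\bigcap_iF_i$, this time can be exponential. If the $F_i$ are instead repaired separately, the guarantee is of order $\sqrt m$ changed bits per event, which says nothing once $n\gg\sqrt m$.

### 1.2. Proposed method

Our sequential algorithm fixes the bits one at a time, and estimates no probabilities. Each constraint draws a random completion of the current prefix that satisfies it. If setting the next bit to 0 would spoil this completion, the constraint *vetoes* the value 0. When there is no veto, the bit is drawn from $\mu$. The product of the $n$ conditional probabilities, which is the idealized form of the product in the estimator of [16], appears only in the analysis.

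In the parallel algorithm, each constraint is given to a separate player, who finds a point satisfying that constraint alone. The players share their random numbers, but exchange nothing until they have finished. We then take the coordinatewise OR of the $n$ points. Because of the shared randomness, the relative entropy of the OR is bounded by the sum of the players' entropy costs. This step is in the spirit of the coupling proof of the Four Functions Theorem by Gozlan, Roberto, Samson & Tetali [7].

Most of the work lies in making one player fast, at only a small *relative* increase in its cost. We borrow the random order and the guess-and-verify scheme of Anari, Gao & Rubinstein [2]; see also [1]. Those papers sample general distributions in $m^{\Theta(1)}$ rounds. To reach polylogarithmically many, our players keep using outdated conditional probabilities for as long as an error budget allows.

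### 1.3. Bounds achieved

For every monotone system, Theorem 3.3 produces $Y\in\bigcap_iF_i$ with
$$\Pr(Y=y)\le e^{L}\mu(y)\quad\text{for all }y,\tag{1.1}$$
using at most $m\sum_i(1+1/q_i)$ queries in expectation. Thus $Y$ avoids any set $D$ with probability at least $1-\mu(D)/\prod_iq_i$. This is positive exactly when the existence argument applies. The set $D$ need not be monotone, known, or efficiently recognizable. The same method implements the resampling oracle of [10] in our access model, with an expected $O(m/\mu(E))$ queries for a bad event $E$ (Proposition 3.4).

For product measures, Theorem 4.3 obtains (1.1) with $(200/\epsilon)e^{(1+\epsilon)L}$ in place of $e^L$. It uses an expected $O(\epsilon^{-1}\log^2N)$ rounds of $N^{O(1)}$ queries, where $N=2mn/(\epsilon q_*)$ and $q_*$ is a given lower bound on the $q_i$.

The concluding section of [16] proposes exploiting cases where $\mu(\bigcap_iF_i)$ is much larger than $\prod_iq_i$. Theorem 5.1 shows that no general black-box method can do so. It gives instances where the ratio is $2^{n-o(n)}$, and yet polynomially many queries cannot improve (1.1) by a constant factor. Proposition 5.2 shows that randomization is necessary.

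In § 6 we extend the rounding bounds of [16] to arbitrary monotone constraints. Suppose that independent rounding has expected cost $y$, with item costs in $[0,1]$, and meets each of $n$ increasing constraints with probability at least $1/2$. We then meet all of them at expected cost $O(y\log(2+n/y))$, where the union bound gives $O(y\log 2n)$. For $n=o(y)$ the expected cost is $(1+o(1))y$. We claim no better approximation ratio for linear constraints; the gain is that linearity is no longer required.

## 2. Preliminaries

Complementing all bits preserves the FKG condition, so we take the $F_i$ to be increasing in §§ 3 and 4. We write $x^{(j)}=(x_1,\dots,x_j)$. For a prefix $w$, let $\mu(w)$ be its probability, let $\mu_w$ be $\mu$ conditioned on it, and let $p(w)=\mu(w1)/\mu(w)$.

THEOREM 2.1 ([6]). *If $\mu$ is an FKG measure and $F,G$ are increasing, then $\mu(F\cap G)\ge\mu(F)\mu(G)$.*

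For $U\in[0,1]^m$, let $\phi_w(U)$ be the completion of $w$ in which each further bit $k$ is 1 iff $U_k\le p(v)$, where $v$ is the string of the first $k-1$ bits. If $U$ is uniform, then $\phi_w(U)$ has law $\mu_w$. The following is standard.

FACT 1. *The function $p$ is nondecreasing on each $\{0,1\}^j$. Hence $\phi_{w0}(U)\le\phi_w(U)\le\phi_{w1}(U)$.*

*Proof.* Let $w\le w'$ differ only in position $k$. Conditioning on their other $j-1$ bits gives an FKG measure. Theorem 2.1, applied to $\{x_k=1\}$ and $\{x_{j+1}=1\}$, gives $p(w)\le p(w')$. Induction on the position now shows that $\phi_{w0}(U)\le\phi_{w1}(U)$, and $\phi_w(U)$ equals one of these two. □

For $r\in(0,1)$, write $r[1]=r$ and $r[0]=1-r$. With sums over $b\in\{0,1\}$, define
$$h(r,s)=\sum_b\big(\sqrt{r[b]}-\sqrt{s[b]}\big)^2,\quad d(r,s)=\sum_br[b]\ln\frac{r[b]}{s[b]},\quad d_2(r,s)=\ln\sum_b\frac{r[b]^2}{s[b]}.$$
Jensen's inequality gives $0\le h\le d\le d_2$. Call $r$ *safe for* $s$ if $r[b]\le4s[b]$ for both $b$.

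FACT 2. *If $r$ is safe for $s$, then $d_2(r,s)\le9h(r,s)$. Otherwise, $|r-s|\le3h(r,s)$.*

*Proof.* We have $d_2(r,s)\le\sum_b(r[b]-s[b])^2/s[b]$, and in the first case $(\sqrt{r[b]}+\sqrt{s[b]})^2\le9s[b]$. In the second case, some $b$ has $\sqrt{r[b]}+\sqrt{s[b]}\le3(\sqrt{r[b]}-\sqrt{s[b]})$. Multiply this by $\sqrt{r[b]}-\sqrt{s[b]}$. □

## 3. The Sequential Algorithm

Start with the empty prefix $w$, and repeat the following $m$ times.

1. Independently for each $i$, draw uniform vectors $U$ until $\phi_w(U)\in F_i$. Constraint $i$ *vetoes* if this last $U$ has $\phi_{w0}(U)\notin F_i$.
2. If some constraint vetoes, append 1 to $w$. Otherwise, append 1 with probability $p(w)$ and 0 with probability $1-p(w)$.

Let $Y$ be the final string. Put $q_i(w)=\mu_w(F_i)$, and call $w$ *alive* if $q_i(w)>0$ for all $i$. Let $P_b(w)$ be the probability that $b$ is appended to $w$. The next lemma plays the role of inequality (3.5) of [16].

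LEMMA 3.1. *For every alive $w$ of length less than $m$ and each $b\in\{0,1\}$,*
$$P_b(w)\le\frac{\mu(wb)}{\mu(w)}\prod_{i=1}^n\frac{q_i(wb)}{q_i(w)}.$$
*In particular, the algorithm reaches only alive prefixes.*

*Proof.* Write $p=p(w)$ and $\rho_i=q_i(w0)/q_i(w)$. By Fact 1, $\phi_{w0}(U)\in F_i$ implies $\phi_w(U)\in F_i$. So $\rho_i\le1$, and constraint $i$ refrains from a veto with probability exactly $\rho_i$. Hence
$$P_0(w)=(1-p)\prod_i\rho_i,\tag{3.1}$$
which is the claim for $b=0$.

Next, $q_i(w1)/q_i(w)=1+\frac{1-p}{p}(1-\rho_i)$. Since all the numbers $1-\rho_i$ lie in $[0,1]$,
$$P_1(w)=p+(1-p)\Big(1-\prod_i\rho_i\Big)\le p\Big(1+\sum_i\tfrac{1-p}{p}(1-\rho_i)\Big)\le p\prod_i\frac{q_i(w1)}{q_i(w)}.\qquad\square$$

Step 1 is slow when some $q_i(w)$ is tiny. Control of the product $\prod_iq_i(w)$ would not exclude this, because the product may be exponentially small from the start. However, each constraint is protected by its own veto, and the other vetoes only help it.

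LEMMA 3.2. *For all $i$ and $j$, $\mathbf E[1/q_i(Y^{(j)})]\le1/q_i$.*

*Proof.* It suffices to show that one step from an alive $w$ does not increase $1/q_i(\cdot)$ in expectation. If $q_i(w0)=0$, then 1 is appended, and $q_i(w1)\ge q_i(w)$.

Otherwise, let $a_b=\mu(wb)q_i(wb)/(\mu(w)q_i(w))$, so that $a_0+a_1=1$. By (3.1), $P_0(w)\le a_0$. Since $1/q_i(w0)\ge1/q_i(w1)$,
$$\sum_b\frac{P_b(w)}{q_i(wb)}\le\sum_b\frac{a_b}{q_i(wb)}=\frac1{q_i(w)}.\qquad\square$$

THEOREM 3.3. *For every monotone system, the algorithm outputs $Y\in\bigcap_iF_i$ with $\Pr(Y=y)\le\mu(y)/\prod_iq_i$ for all $y$. It does not need to know the $q_i$. It makes at most $m\sum_i(1+1/q_i)$ queries in expectation, with $O(m)$ further operations, including evaluations of $p(\cdot)$, per query.*

*Proof.* Multiplying the bounds of Lemma 3.1 along the prefixes of $y$ gives $\Pr(Y=y)\le\mu(y)\prod_i(q_i(y)/q_i)$. Here $q_i(y)$ is the indicator of $y\in F_i$. At a prefix $w$, constraint $i$ makes $1+1/q_i(w)$ queries in expectation, so Lemma 3.2 bounds the total. □

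A similar test gives a resampling oracle for a decreasing bad event $E$. In the sense of [10], this is a procedure that turns $\mu(\cdot\mid E)$ into $\mu$ without causing any new bad event. When all bad events are decreasing, it suffices that no bit is lowered.

PROPOSITION 3.4. *Let $\mu$ be an FKG measure and let $E$ be nonempty and decreasing. Given $X$ with law $\mu(\cdot\mid E)$, we can produce $X'\ge X$ with law $\mu$, using at most $m(1+1/\mu(E))$ queries to $E$ in expectation.*

*Proof.* For $j=1,\dots,m$, put $w=X^{(j-1)}$ and $p=p(w)$, and define a bit $\xi_j$ as follows. If $X_j=1$, let $\xi_j=1$. Otherwise, draw uniform vectors $V$ until $\phi_{w0}(V)\in E$. If also $\phi_{w1}(V)\in E$, let $\xi_j=0$; if not, let $\xi_j$ be 1 with probability $p$.

Write $\beta=\mu_w(E)$ and $\beta_b=\mu_{wb}(E)$. Given $w$ and all the earlier draws, Fact 1 shows that $\xi_j=1$ with probability
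$$\frac{p\beta_1}{\beta}+\frac{(1-p)\beta_0}{\beta}\Big(1-\frac{\beta_1}{\beta_0}\Big)p=p.$$
Draw $U_j$ uniformly from $[0,p]$ if $\xi_j=1$, and from $(p,1]$ otherwise. Then $U$ is uniform, so the point $X'=\phi_\emptyset(U)$ has law $\mu$. Since $X_j=1$ forces $U_j\le p(X^{(j-1)})$, Fact 1 and induction give $X'\ge X$.

Step $j$ makes at most $1+\mathbf E[1/\mu_{X^{(j)}}(E)]$ queries in expectation. This is at most $1+1/\mu(E)$, because $\Pr(X^{(j)}=v)=\mu(v)\mu_v(E)/\mu(E)$. □

## 4. The Parallel Algorithm

In this section $\mu$ is the product measure with means $p_1,\dots,p_m\in(0,1)$. We are given $\epsilon\in(0,1]$ and $0<q_*\le\min_iq_i$. A *round* is a batch of queries made simultaneously. The constants below are chosen for convenience.

NOTATION 1. *Let $N=2mn/(\epsilon q_*)$, and*
$$\zeta=\frac{\epsilon}{100n},\qquad\delta=q_*^2\zeta^4,\qquad\Lambda=\ln\frac1\delta,\qquad T=\Big\lceil4\ln\frac m\zeta\Big\rceil,$$
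$$K=\big\lceil1000\max\{\Lambda,T/\epsilon\}\big\rceil,\qquad\gamma=\frac{\zeta}{1000mT}.$$

### 4.1. One player

Fix an event $F=F_i$, and let $f$ equal 1 on $F$ and $\delta$ elsewhere. Let $\nu$ be the probability measure proportional to $f\mu$. For a partial assignment $w\in\{0,1,*\}^m$, put
$$Q(w)=\mathbf E_\mu[f\mid w]\in[\delta,1],\qquad\ell(w)=-\ln Q(w)\in[0,\Lambda].$$
The empty assignment has $\ell(\emptyset)\le\ln(1/q_i)$. For a free coordinate $j$, let $a(w,j)=\nu(x_j=1\mid w)$. Thus
$$a(w,j)=\frac{p_jQ(w,j\to1)}{p_jQ(w,j\to1)+(1-p_j)Q(w,j\to0)},\tag{4.1}$$
and the denominator equals $Q(w)$.

**Estimates.** At the outset we draw a sample of $J$ independent points from $\mu$. Let $\hat Q(w)$ be the average of $f$ over these points, after overwriting them with the fixed bits of $w$. Each value of $\hat Q$ costs $J$ simultaneous queries. Define $\hat\ell=-\ln\hat Q$, and define $\hat a$ by (4.1) with $\hat Q$ in place of $Q$. For every sample, $0<\hat a(w,j)[b]\le p_j[b]/\delta$.

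Call the sample *good* if $|\hat\ell(w)-\ell(w)|\le\gamma$ for all $w$ and all $n$ events. An additive error of at most $\gamma\delta/2$ in $\hat Q$ suffices for this. By Hoeffding's inequality, the sample is therefore bad with probability at most $2n3^m\exp(-J\gamma^2\delta^2/2)$. We choose $J=N^{O(1)}$ so that this is at most $\zeta\delta^m$. For a good sample,
$$e^{-2\gamma}\le\hat a(w,j)[b]\,/\,a(w,j)[b]\le e^{2\gamma}.\tag{4.2}$$

**The procedure.** Let $\sigma$ be a uniformly random order of the coordinates, and let $U_1,\dots,U_m$ be independent and uniform in $[0,1]$. At time $t$ the player chooses a threshold $r_t$, and sets coordinate $\sigma(t)$ to 1 iff $U_t\le r_t$. Let $w_t$ be the resulting partial assignment.

Time is divided into *phases*. Suppose that a phase starts at $w$, with $R\ge1$ coordinates free. Put $M=\lceil R/2\rceil$. Cut the next $M$ times into at most $K$ consecutive *blocks* of length $\kappa=\lceil M/K\rceil$, the last possibly shorter. The *budget* of the phase is
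$$\eta=16\big(\hat\ell(w)/K+5\gamma m\big).$$
For a time $t$ whose block begins at time $s$, define the *stale* and the *fresh* probability by
$$\pi_t=\hat a(w_{s-1},\sigma(t)),\qquad\alpha_t=\hat a(w_{t-1},\sigma(t)).$$
Let $H_t$ be the sum of $h(\pi_u,\alpha_u)$ over the times $u\le t$ of this phase. The threshold is
$$r_t=\begin{cases}\pi_t&\text{if }H_t\le\eta\text{ and }\pi_t\text{ is safe for }\alpha_t,\\ \alpha_t&\text{otherwise.}\end{cases}\tag{4.3}$$
There is a *miss* at time $t$ if the tests $U_t\le r_t$ and $U_t\le\pi_t$ disagree. The phase ends just after its first miss, or after $M$ steps. Any coordinates still free after $T$ phases are set using $r_t=p_{\sigma(t)}$. Note that $r_t$ depends only on the sample, on $\sigma(1),\dots,\sigma(t)$, and on $U_1,\dots,U_{t-1}$.

**Rounds.** A block can be executed in two rounds. The first computes all its stale probabilities, and $\eta$ if needed. We then guess all its bits by the tests $U_t\le\pi_t$. The second round computes all the fresh probabilities along the guessed bits. The thresholds obtained from these are correct up to and including the first miss, and no later ones are needed. So the player uses at most $2KT$ rounds. Between rounds, it only evaluates formulas, takes prefix sums and locates a first miss.

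For the rest of § 4.1 we fix a good sample, and write $a_t=a(w_{t-1},\sigma(t))$. A phase starting at $w$ then has
$$16\big(\ell(w)/K+4\gamma m\big)\le\eta\le16\big(\ell(w)/K+6\gamma m\big)\le0.02.\tag{4.4}$$
By (4.2), $d_2(r_t,a_t)\le d_2(r_t,\alpha_t)+2\gamma$. By (4.3) and Fact 2, the terms $d_2(r_t,\alpha_t)$ of a phase sum to at most $9\eta$. So for every outcome,
$$\sum_{t\text{ in the phase}}d_2(r_t,a_t)\le9\eta+2\gamma m\le\frac{144\,\ell(w)}K+\frac\zeta T\le\ln2.\tag{4.5}$$
This remains true if rule (4.3) is followed for all $M$ steps regardless of misses.

The first part of the next proof is a form of the pinning lemma [12, 15]. The same telescoping is used to analyze parallel decoding in [4, 11].

LEMMA 4.1. *Conditioned on the values of $\sigma$ and $U$ at all earlier times, a phase has no miss with probability at least $1/2$.*

*Proof.* Renumber time so that the phase starts from $w_0=w$. The free coordinates arrive in uniformly random order. We compare two laws on sequences $\omega$ of $M$ pairs (coordinate, bit). Under $P$, the bits follow (4.3) for all $M$ steps, regardless of misses. Under $P^*$, the bit at time $t$ is 1 with probability $a_t$. Equivalently, under $P^*$ the bits are read from a point of law $\nu(\cdot\mid w)$ that is independent of the order. The quantities $a_t,\pi_t,\alpha_t,H_t,r_t$ are all functions of $\omega$.

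*The budget under $P^*$.* Continue $P^*$ through all $R$ free coordinates, and put $g_t=\mathbf E^*[d(a_t,p_{\sigma(t)})]\ge0$. By the chain rule for relative entropy,
$$\sum_{t=1}^Rg_t=\mathbf E_\nu\big[\ln(f/Q(w))\mid w\big]\le\ell(w).$$
For $s\le t$, let $a_{s,t}=a(w_{s-1},\sigma(t))$. This is the conditional mean of $a_t$ given $\sigma$ and $w_{s-1}$. The difference $d(a_t,p_{\sigma(t)})-d(a_t,a_{s,t})$ is affine in $a_t$, so its expectation is $\mathbf E^*[d(a_{s,t},p_{\sigma(t)})]$. This equals $g_s$, because $\sigma(s)$ and $\sigma(t)$ have the same law given $w_{s-1}$. Therefore
$$\mathbf E^*[d(a_t,a_{s,t})]=g_t-g_s.\tag{4.6}$$
In particular $g$ is nondecreasing, and so $g_M\le\ell(w)/(R-M+1)\le\ell(w)/M$.

Over a block $\{s,\dots,u\}$, the quantities (4.6) sum to at most $(\kappa-1)(g_u-g_s)$. Over all blocks, they sum to at most $(\kappa-1)g_M\le\ell(w)/K$. Since $h(r,r')=2-2\sum_b\sqrt{r[b]r'[b]}$, (4.2) gives
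$$h(\pi_t,\alpha_t)\le h(a_{s,t},a_t)+4\gamma\le d(a_t,a_{s,t})+4\gamma.$$
By (4.4) we get $\mathbf E^*[H_M]\le\eta/16$, and hence $P^*(H_M>\eta)\le1/16$.

*The budget under $P$.* Summing out the pairs of $\omega$ from last to first shows that
$$\sum_\omega\frac{P(\omega)^2}{P^*(\omega)}\exp\Big(-\sum_{t=1}^Md_2(r_t,a_t)\Big)=1.$$
By (4.5), $\sum_\omega P(\omega)^2/P^*(\omega)\le2$. The Cauchy–Schwarz inequality now gives $P(H_M>\eta)\le\sqrt{2/16}<0.36$.

*Misses within the budget.* A miss at a time with $H_t\le\eta$ requires that $\pi_t$ is not safe for $\alpha_t$, and that $U_t$ falls between the two. By Fact 2, its conditional probability given the past and $\sigma(t)$ is at most $3h(\pi_t,\alpha_t)$. So the expected number of such misses is at most $3\eta\le0.06$.

Altogether, a miss occurs with probability at most $0.42$. □

LEMMA 4.2. *(a) $\mathbf E\big[\sum_{t=1}^md(r_t,p_{\sigma(t)})\big]\le(1+\epsilon/4)(\ell(\emptyset)+\zeta)$. (b) $\Pr(w_m\notin F)\le2\zeta$.*

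*Proof.* Let $\mathbf E_t$ denote expectation over $U_t$, given $\sigma(t)$ and everything before time $t$. If $Q_b$ is the value of $Q(w_t)$ when the new bit is $b$, then
$$a_t[b]=p_{\sigma(t)}[b]\,Q_b/Q(w_{t-1}).\tag{4.7}$$

(a) By (4.7),
$$d(r_t,p_{\sigma(t)})+\mathbf E_t[\ell(w_t)]-\ell(w_{t-1})=d(r_t,a_t)\le d_2(r_t,a_t).\tag{4.8}$$
Let $\tau_k$ be the stopping time at which phase $k$ ends. Here $\tau_0=0$, and $\tau_k=m$ if the player finishes earlier. Put
$$\Phi_k=\mathbf E\Big[\ell(w_{\tau_k})+\sum_{t\le\tau_k}d(r_t,p_{\sigma(t)})\Big].$$
Summing (4.8) over phase $k$ and using (4.5) gives $\Phi_k\le(1+144/K)\Phi_{k-1}+\zeta/T$. Hence
$$\Phi_T\le e^{144T/K}(\ell(\emptyset)+\zeta)\le(1+\epsilon/4)(\ell(\emptyset)+\zeta).$$
Since $\ell\ge0$ and the times after $\tau_T$ contribute nothing, (a) follows.

(b) By Lemma 4.1, each phase multiplies the expected number of free coordinates by at most $3/4$. So $\Pr(\tau_T<m)\le m(3/4)^T\le\zeta$.

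Next, by Cauchy–Schwarz and (4.7),
$$\mathbf E_t\big[Q(w_t)^{-1/2}\big]\le\Big(\sum_b\frac{r_t[b]^2}{a_t[b]}\Big)^{1/2}\Big(\sum_b\frac{a_t[b]}{Q_b}\Big)^{1/2}=e^{d_2(r_t,a_t)/2}\,Q(w_{t-1})^{-1/2}.$$
Thus $Z_t=\exp\big(\frac12\ell(w_t)-\frac12\sum_{s\le t}d_2(r_s,a_s)\big)$ is a positive supermartingale, with $Z_0\le q_*^{-1/2}$.

Suppose that $\tau_T=m$ and $w_m\notin F$. Then $\ell(w_m)=\Lambda$, while (4.5) bounds the sum in $Z_m$ by $144T\Lambda/K+\zeta\le\Lambda/2$. So $Z_m\ge\delta^{-1/4}$. By Markov's inequality, this has probability at most $q_*^{-1/2}\delta^{1/4}=\zeta$. □

### 4.2. Combining the players

A *trial* runs the $n$ players side by side, all with the same sample, the same $\sigma$ and the same $U$. We add a subscript $i$ to the quantities of player $i$. Let $Y$ be the coordinatewise OR of the $n$ outputs, and let $\bar r_t=\max_ir_{i,t}$. Then $Y_{\sigma(t)}=1$ iff $U_t\le\bar r_t$. Put
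$$W=\prod_{t=1}^m\frac{\bar r_t[Y_{\sigma(t)}]}{p_{\sigma(t)}[Y_{\sigma(t)}]},\qquad\hat L=\sum_{i=1}^n\hat\ell_i(\emptyset).$$
The trial *accepts* if $Y\in\bigcap_iF_i$ and $\ln W\le(1+\epsilon)(\hat L+2)$.

The algorithm runs independent trials in parallel batches of $\lceil3/\epsilon\rceil$. It returns the point $Y$ of the lowest-numbered accepting trial.

THEOREM 4.3. *Consider a monotone system in which $\mu$ is a product measure. Given $\epsilon\in(0,1]$ and $0<q_*\le\min_iq_i$, the algorithm returns a point of $\bigcap_iF_i$, and returns each $y$ with probability at most*
$$\frac{200}{\epsilon}\cdot\frac{\mu(y)}{\prod_iq_i^{1+\epsilon}}.$$
*Its expected number of rounds is $O(\epsilon^{-1}\log^2N)$, where $N=2mn/(\epsilon q_*)$. Each round involves $N^{O(1)}$ queries and operations, in depth $(\log N)^{O(1)}$.*

*Proof.* Consider one trial, and fix any sample and any $\sigma$. Since $\bar r_t$ is then a function of $U_1,\dots,U_{t-1}$, integrating out $U_m,\dots,U_1$ in turn gives
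$$\mathbf E\big[\mathbf 1\{Y=y\}/W\big]=\mu(y)\quad\text{for all }y.\tag{4.9}$$

Now condition only on a good sample. Let $L_0=\sum_i\ell_i(\emptyset)$. Then $L_0\le L$ and $|\hat L-L_0|\le n\gamma\le0.01$. Because $\bar r_t$ is one of the $r_{i,t}$, and $d\ge0$, Lemma 4.2(a) yields
$$\mathbf E[\ln W]=\mathbf E\sum_td(\bar r_t,p_{\sigma(t)})\le\sum_i\mathbf E\sum_td(r_{i,t},p_{\sigma(t)})\le(1+\epsilon/4)(L_0+0.01).$$
We have $\max\{\ln W,0\}\le\ln W+1/W$, and $\mathbf E[1/W]=1$ by (4.9). Therefore
$$\mathbf E[\max\{\ln W,0\}]\le(1+\epsilon/4)(\hat L+2).$$
By Markov's inequality, the test on $W$ is passed with probability at least $1-\frac{1+\epsilon/4}{1+\epsilon}\ge3\epsilon/8$.

Since the $F_i$ are increasing, $Y$ lies in all of them whenever every player's output lies in its own event. By Lemma 4.2(b), this fails with probability at most $2n\zeta$. Allowing also for a bad sample, the trial accepts with probability at least $3\epsilon/8-2n\zeta-\zeta\ge\epsilon/3$.

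With a good sample, acceptance implies $W\le e^{(1+\epsilon)(L+2.01)}$. With any sample, $W\le\delta^{-m}$. So (4.9) gives
$$\Pr(\text{the trial accepts and }Y=y)\le\big(e^{4.02}e^{(1+\epsilon)L}+\zeta\delta^m\delta^{-m}\big)\mu(y)\le56\,e^{(1+\epsilon)L}\mu(y).$$
The returned point has the law of $Y$ conditioned on acceptance, and dividing by $\epsilon/3$ gives the stated bound.

The expected number of batches is $O(1)$. Each takes $O(KT)=O(\epsilon^{-1}\log^2N)$ rounds. □

## 5. Limits of Black-Box Algorithms

For independent events, (1.1) is trivially tight. We now show that it remains the limit for efficient algorithms even when the FKG inequality is very far from tight.

THEOREM 5.1. *Let $n,k\ge1$, and let $\mu$ be uniform on $\{0,1\}^m$ with $m=9n+8k$. There are a set $D$ and a family of increasing systems $F_1,\dots,F_n$, each satisfying*
$$\tfrac12\le q_i\le\tfrac12+2^{-k},\qquad\mu\Big(\bigcap_iF_i\Big)\ge2^{-k},\qquad\mu(D)\le(1+2^{-k})\prod_iq_i,$$
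*with the following property. For every randomized algorithm making at most $t$ queries, there is a system in the family on which it finds a point of $\bigcap_iF_i\setminus D$ with probability at most $(t+1)(3/4)^k$.*

*Proof.* Let $M=8(n+k)$, and write points as $(u,z)\in\{0,1\}^n\times\{0,1\}^M$. Let $G$ be the event that $z$ has at least $3M/4$ ones. By Hoeffding's inequality, $\mu(G)\le e^{-M/8}\le2^{-n-k}$. For each $k$-subset $S$ of the coordinates of $z$, let $G_S$ be the event that $z$ is all ones on $S$. Put
$$F_i=\{u_i=1\}\cup G\cup G_S,\qquad D=\{u=(1,\dots,1)\}\cup G.$$
Then $\bigcap_iF_i=D\cup G_S$, and the three displayed bounds follow directly.

Choose $S$ uniformly at random, and fix the coins of the algorithm. Run it with the events $\{u_i=1\}\cup G$ in place of the $F_i$. Its queries and its output are at most $t+1$ points that do not depend on $S$. Each lies in $G_S\setminus G$ with probability at most $(3/4)^k$. If none does, then the true run is identical, and its output is not in $\bigcap_iF_i\setminus D$. Averaging over the coins gives an $S$ as required. □

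Take $k=\lceil\sqrt n\rceil$. Then $\prod_iq_i=(1+o(1))2^{-n}$, while the intersection has probability at least $2^{-\lceil\sqrt n\rceil}$. Suppose that an algorithm always returned a point of the intersection, and satisfied (1.1) with an extra constant factor $c<1$. It would avoid $D$ with probability at least $1-c-o(1)$. By Theorem 5.1 and Markov's inequality, its expected number of queries must be $2^{\Omega(\sqrt n)}$ on some member of the family.

The algorithm of [16] is deterministic. This feature does depend on knowing the constraints.

PROPOSITION 5.2. *For every deterministic algorithm making at most $2^{m/4-1}-1$ queries, there is an increasing $F\subseteq\{0,1\}^m$ of uniform measure at least $1/2$ in which it fails to find a point with at most $3m/4$ ones.*

*Proof.* Call a point *light* if it has at most $3m/4$ ones, and answer "no" exactly to the light queries. Let $F$ consist of the points that lie below no light query, and that do not lie below the output if the output is light. This set is increasing and consistent with the answers. Each light point excludes measure at most $2^{-m/4}$, so $F$ has measure at least $1/2$. The output is either not light or not in $F$. □

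## 6. Rounding for Nonlinear Packing and Covering

Let $x\in(0,1)^m$ be a fractional solution; integral coordinates can be fixed beforehand. Let $\mu_x$ be the law of its independent rounding. A covering constraint is now any increasing set with an efficient membership test, and a packing constraint is any such decreasing set.

For example, each of $n$ users may have a network whose edges are labeled by the $m$ items. A user may demand that the edges of the chosen items contain a perfect matching (covering), or that they form a planar graph (packing).

THEOREM 6.1. *Let $F_1,\dots,F_n$ be nonempty, and all increasing or all decreasing. Let $c\in[0,1]^m$ and $y=c^Tx>0$.*

*(a) Applied to $\mu_x$, the algorithm of § 3, which does not look at $c$, returns a feasible $Y$ with*
$$y-\sqrt{2yL}\le\mathbf E[c^TY]\le y+\sqrt{2yL}+L.$$

*(b) Suppose that the $F_i$ are increasing, with $\mu_x(F_i)\ge1/2$. Let $k=\lceil\log_2(2+n/y)\rceil$. With an expected $O(mn)$ queries, we can find a feasible point of expected cost at most $y(k+2\sqrt k+2)$.*

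*(c) Suppose that the $F_i$ are decreasing, and that for a given $B>1$ we have $\mu_{x/\alpha}(F_i)\ge1-\alpha^{-B}$ for all $\alpha\ge2$. With an expected $O(mn)$ queries, we can find a feasible point of expected value at least*
$$\frac y2\cdot\min\Big\{\frac12,\Big(\frac{y}{16n}\Big)^{1/(B-1)}\Big\}.$$

*Proof.* (a) If $L=0$, then $Y$ has law $\mu_x$, so assume $L>0$. By Jensen's inequality and (1.1), for every real $\lambda$,
$$\lambda\,\mathbf E[c^TY]\le\ln\mathbf E\big[e^{\lambda c^TY}\big]\le L+y(e^\lambda-1).$$
For the upper bound, take $1/\lambda=1+\sqrt{y/(2L)}$, and use $e^\lambda-1\le\lambda+\lambda^2/(2(1-\lambda))$. For the lower bound, take $\lambda=-\sqrt{2L/y}$, and use $e^\lambda-1\le\lambda+\lambda^2/2$.

(b) The OR of $k$ independent roundings has law $\mu_{x'}$, where $x'_j=1-(1-x_j)^k\le kx_j$. It violates each constraint with probability at most $2^{-k}$. So for $\mu_{x'}$ we have $L\le2n2^{-k}\le2y$. Apply (a) to $x'$.

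(c) Let $\alpha=\max\{2,(16n/y)^{1/(B-1)}\}$. For $\mu_{x/\alpha}$ we have $L\le2n\alpha^{-B}\le y/(8\alpha)$. Applied to $x/\alpha$, part (a) gives expected value at least $y/(2\alpha)$. □

For linear packing constraints with coefficients in $[0,1]$ and right-hand sides at least $B$, the hypothesis of (c) holds when $x$ is a feasible fractional point divided by $e$. Part (c) then has the form of the general packing bound of [16]. Likewise, (b) has the form of its set cover bound. Part (a) also holds for the parallel algorithm, with $L$ replaced by $(1+\epsilon)L+\ln(200/\epsilon)$.

## 7. Concluding Remarks

For monotone events that can be tested and are not individually rare, the FKG existence argument is constructive with no loss, provided that the underlying measure can be generated bit by bit. Knowledge of the constraints is needed only to remove the randomness or to go beyond the product bound.

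We do not know whether (1.1) itself can be attained in polylogarithmically many rounds. Our parallel algorithm loses a factor $1+\epsilon$ in the exponent, and uses the independence of the coordinates. It would also be interesting to determine how far the factor $m$ in the query bound of Theorem 3.3 can be reduced.

## References

[1] N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong, *Parallel sampling via autospeculation*, arXiv:2511.07869, 2025.

[2] N. Anari, R. Gao, and A. Rubinstein, *Parallel sampling via counting*, Proc. ACM Symposium on Theory of Computing, 2024; arXiv:2408.09442.

[3] S. Beigi, O. Etesami, M. Mahmoody, and A. Najafi, *New algorithmic directions in optimal transport and applications for product spaces*, Proc. ISAAC, 2025; arXiv:2509.21502.

[4] S. Chen, K. Cong, and J. Li, *Optimal inference schedules for masked diffusion models*, preprint, 2025.

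[5] O. Etesami, S. Mahloujifar, and M. Mahmoody, *Computational concentration of measure: optimal bounds, reductions, and more*, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2020; arXiv:1907.05401.

[6] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, *Correlation inequalities on some partially ordered sets*, Communications in Mathematical Physics, 22 (1971), pp. 89–103.

[7] N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali, *Transport proofs of some discrete variants of the Prékopa–Leindler inequality*, arXiv:1905.04038, 2019.

[8] B. Haeupler, B. Saha, and A. Srinivasan, *New constructive aspects of the Lovász Local Lemma*, Journal of the ACM, 58 (2011), Article 28.

[9] T. E. Harris, *A lower bound for the critical probability in a certain percolation process*, Proc. Cambridge Philosophical Society, 56 (1960), pp. 13–20.

[10] N. J. A. Harvey and J. Vondrák, *An algorithmic proof of the Lovász Local Lemma via resampling oracles*, Proc. IEEE Symposium on Foundations of Computer Science, 2015; arXiv:1504.02044.

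[11] G. Li and C. Cai, *A convergence theory for diffusion language models: an information-theoretic perspective*, preprint, 2025.

[12] A. Montanari, *Estimating random variables from random sparse observations*, European Transactions on Telecommunications, 19 (2008), pp. 385–403.

[13] R. A. Moser and G. Tardos, *A constructive proof of the general Lovász Local Lemma*, Journal of the ACM, 57 (2010), Article 11.

[14] P. Raghavan, *Probabilistic construction of deterministic algorithms: approximating packing integer programs*, Journal of Computer and System Sciences, 37 (1988), pp. 130–143.

[15] P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2012.

[16] A. Srinivasan, *Improved approximation guarantees for packing and covering integer programs*, SIAM Journal on Computing, 29 (1999), pp. 648–670.

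[17] A. Srinivasan, *New approaches to covering and packing problems*, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2001, pp. 567–576.
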